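# Weight-sharing Quantum Networks as biased Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that sharing weights across space does not protect a quantum neural network (QNN) from barren plateaus. Take a ring of $n$ qubits, with one Haar-random gate repeated across each of $L$ layers. A single-qubit readout has variance at most $\frac12(31/40)^L+\frac12(4/7)^{n/2}$ for every input state, and at least $\frac12(2/5)^L$ for pure product inputs. For these inputs, mean squared gradients are at least inverse-polynomial exactly when $L=O(\log n)$, a threshold previously known for independent gates. Further, we prove that quantum convolutional networks with pooling remain free of barren plateaus when their weights are shared. We also obtain plateaus on lattices of any dimension: at nearly logarithmic depth for random product inputs, and at polynomial depth for all inputs when the boundaries are open.

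## 1 Introduction

QNNs are parameterised quantum circuits, usually trained by gradient descent from a random initialisation. A central obstacle to scaling them is the *barren plateau*: gradients become too small to estimate with polynomially many measurements (McClean et al., 2018; Larocca et al., 2024). When all gates are drawn independently, this is well understood. A 1D network with a local readout has usable gradients up to logarithmic depth, and loses them beyond it (Cerezo et al., 2021; Napp, 2022).

However, translation-equivariant QNNs, including the quantum convolutional neural network (QCNN) of Cong et al. (2019), apply the *same* gate at every location in a layer. This leaves $O(1)$ parameters per layer, and correlating parameters has itself been proposed as a remedy for barren plateaus (Volkoff & Coles, 2021). Can a network that shares its weights be made deeper before its gradients vanish?

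The two standard methods leave this open. First, one can integrate out the gates one at a time, but this needs independence. Even the trainability theorem for QCNNs is proved for a model with the sharing removed (Pesah et al., 2021). Second, Lie-algebraic formulas allow sharing, but assume that the circuit already forms a 2-design on the group it generates (Ragone et al., 2024; Fontana et al., 2024). Passing to finite depth through a spectral gap costs a factor exponential in $n$, so even a constant gap would give nothing below linear depth.

Here we show that the answer is no. On a ring, for a pure product input and a single-qubit Pauli readout $f$,

$$\tfrac12\left(\tfrac25\right)^L\;\le\;\operatorname{Var}f\;\le\;\tfrac12\left(\tfrac{31}{40}\right)^L+\tfrac12\left(\tfrac47\right)^{n/2}.\tag{1}$$

The upper bound holds for every input, however entangled. Similar upper bounds hold for other local observables and for the global fidelity cost.

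The difficulty is that $f^2$ has degree of order $n$ in each shared gate. Two properties let us avoid these high moments. First, the purity of an interval is affected by only two copies of the gate, one at each end. Second, the interval contains *opposite* legs of these two copies, which limits how well they can cooperate. As a result, the second moments are bounded by a random walk on interval lengths that drifts towards zero.

Finally, we prove a polynomial lower bound for weight-sharing QCNNs, and extend the upper bounds, in weaker forms, to any dimension.

## 2 Random-walk behaviour in a weight-sharing QNN

### 2.1 A 1D weight-sharing network prior

The network acts on $n=2N\ge4$ qubits, indexed by $\mathbb Z_n$. Layer $\ell$ groups them into the ordered pairs $(x,x+1)$ with $x\equiv\ell\pmod 2$, and applies one gate $U_\ell$ to every pair. Starting from an input state $\rho_0$,

$$W_\ell:=U_\ell^{\otimes N},\qquad \rho_\ell:=W_\ell\,\rho_{\ell-1}W_\ell^\dagger,\qquad f:=\operatorname{Tr}(O\rho_L),$$

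where $O$ is a Hermitian observable. The gates $U_1,\dots,U_L$ are independent and Haar distributed on $\mathrm U(4)$.

Each layer has 15 trainable directions, one for each two-qubit Pauli matrix $P\ne\mathbf 1$. Let $\partial_{\ell,P}f$ be the derivative at $\varphi=0$ when $U_\ell$ is replaced, at all locations, by $U_\ell e^{-i\varphi P/2}$. We write $|\nabla_\ell f|^2:=\sum_P(\partial_{\ell,P}f)^2$.

For a Hermitian operator $\sigma$ and a set of qubits $S$, define

$$\mu(S;\sigma):=\sum_{Q\neq\mathbf 1,\ \operatorname{supp}Q\subseteq S}\operatorname{Tr}(Q\sigma)^2=2^{|S|}\operatorname{Tr}(\sigma_S^2)-(\operatorname{Tr}\sigma)^2.$$

Here $Q$ ranges over Pauli strings, and $\sigma_S$ is the partial trace onto $S$. We use three facts.

**(F1)** $\mu$ is increasing in $S$, and $\mu(S;\sigma)\le2^{|S|}$ if $\sigma$ is a state.

**(F2)** A layer does not change $\mu(S;\cdot)$ if $S$ is a union of its pairs, because it conjugates $\sigma_S$ by a unitary.

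**(F3)** If $Q\ne\mathbf 1$ is supported in a pair $g$ of layer $\ell$, and $\sigma$ is fixed, then $\operatorname{Tr}(QW_\ell\sigma W_\ell^\dagger)$ has mean $0$ and variance $\mu(g;\sigma)/15$.

To see (F3), write $U_\ell=CV$, where $V$ is Haar and $C$ is an independent uniform two-qubit Clifford gate. This does not change the law of $U_\ell$. Then $C^\dagger QC$ is uniform over the 15 non-identity Pauli matrices on $g$, with a uniform sign, and (F2) removes $V$.

### 2.2 Argument for random-walk behaviour

Call $I$ an *$\ell$-interval of size $j$* if it is the union of $j$ consecutive pairs $(x,x+1)$ with $x\equiv\ell+1\pmod 2$, where $0\le j\le N$.

If $0<j<N$, layer $\ell$ straddles both ends of $I$. That is, there are distinct pairs $A,B$ of layer $\ell$ such that $I$ consists of the second qubit of $A$, a run $M$ of $j-1$ whole pairs, and the first qubit of $B$. Writing unions by juxtaposition, $M$, $AM$, $MB$ and $AMB$ are $(\ell-1)$-intervals of sizes $j-1$, $j$, $j$ and $j+1$.

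**Lemma 1.** *For $0<j<N$ and every fixed Hermitian $\sigma$,*

$$\mathbb E\,\mu(I;W_\ell\sigma W_\ell^\dagger)\le\tfrac7{10}\mu(M;\sigma)+\tfrac1{10}\big[\mu(AM;\sigma)+\mu(MB;\sigma)+\mu(AMB;\sigma)\big].\tag{2}$$

*Proof.* Again write $U_\ell=CV$. By (F2), the right-hand side is unchanged when $\sigma$ is conjugated by $V^{\otimes N}$. Conditioning on $V$, it suffices to prove (2) for $U_\ell=C$.

Conjugation by $C^{\otimes N}$ permutes the Pauli strings up to sign. The left-hand side therefore has no cross terms, and equals

$$\sum_{Q\ne\mathbf 1}p(Q)\operatorname{Tr}(Q\sigma)^2,\qquad p(Q):=\Pr\big[\operatorname{supp}\big(C^{\otimes N}Q\,C^{\dagger\otimes N}\big)\subseteq I\big].$$

The conjugation does not change which pairs carry the identity, so $p(Q)=0$ unless $Q$ is supported in $AMB$. For such a $Q$, let $Q_A,Q_B$ be its factors on $A,B$. The event in question is that $CQ_AC^\dagger$ acts trivially on its first qubit and $CQ_BC^\dagger$ acts trivially on its second. There are three cases.

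1. If $Q_A=Q_B=\mathbf 1$, then $p(Q)=1$.
2. If exactly one factor is not $\mathbf 1$, its image is uniform over 15 Pauli matrices, up to sign. Three are allowed, so $p(Q)=1/5$.
3. If neither is $\mathbf 1$, their images must be, up to sign, one of the nine ordered pairs $(\mathbf 1\otimes R,\ R'\otimes\mathbf 1)$ with $R,R'\in\{X,Y,Z\}$. The members of each such pair are distinct and commute. Thus $p(Q)=0$ if $Q_A,Q_B$ are equal or anticommute. Otherwise, their image is uniform over the $15\cdot6=90$ ordered pairs of distinct commuting non-identity Pauli matrices. (The Clifford group acts as $\mathrm{Sp}(4,\mathbb F_2)$, which is transitive on these pairs by Witt's theorem.) Hence $p(Q)\le9/90=1/10$.

In these three cases, the coefficient of $\operatorname{Tr}(Q\sigma)^2$ on the right of (2) is $1$, $1/5$ and $1/10$ respectively. ∎

Read backwards through the network, Eq. (2) is a random walk. The size of the interval falls by one with probability $7/10$, stays fixed with probability $1/5$, and rises by one with probability $1/10$. We now iterate it. Let $\lambda:=31/40$.

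**Lemma 2.** *For every input state, every $\ell\ge0$ and every $\ell$-interval $I$ of size $j$,*

$$\mathbb E\,\mu(I;\rho_\ell)\le u_\ell(j):=4^j\lambda^\ell+7^j(4/7)^N.\tag{3}$$

**Induction base case.** For $\ell=0$, (F1) gives $\mu(I;\rho_0)\le4^j$.

**Induction step.** If $j=0$, then $\mu=0$. If $j=N$, then $\mu\le4^N=7^N(4/7)^N$. Otherwise, $\rho_{\ell-1}$ is independent of $U_\ell$, so Lemma 1 gives

$$\mathbb E\,\mu(I;\rho_\ell)\le\tfrac7{10}u_{\ell-1}(j-1)+\tfrac15u_{\ell-1}(j)+\tfrac1{10}u_{\ell-1}(j+1).$$

This average multiplies the function $j\mapsto z^j$ by $\frac7{10z}+\frac15+\frac z{10}$. The multiplier is $31/40$ at $z=4$ and $1$ at $z=7$, so the right-hand side is $u_\ell(j)$. ∎

The third case of Lemma 1 is essential. A bound $\kappa\le1/5$ in that case leads to the multiplier $\frac{11}{20}+\frac94\kappa$ at $z=4$. Independent gates have $\kappa=1/25$, which gives $16/25$. Using only one end of the interval gives $\kappa=1/5$, and a multiplier of exactly $1$. The decay comes from the joint law of the two shared copies.

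## 3 The variances of ring networks and QCNNs

### 3.1 A lower bound for any layout

In this subsection the geometry is arbitrary. Each layer pairs up all remaining qubits and applies its shared Haar gate, and qubits may be discarded between layers.

Let $O$ be a Pauli matrix on one output qubit. Trace a random path backwards from that qubit, choosing one of the two inputs of each gate by a fair coin. Let $g_\ell$ be the pair of layer $\ell$ that the path crosses.

**Lemma 3.** *For every Hermitian input $\rho_0$ and every layer $\ell$,*

$$\operatorname{Var}f\ge\beta,\qquad\mathbb E|\nabla_\ell f|^2\ge8\beta,\qquad\text{where }\ \beta:=\tfrac1{15}\left(\tfrac25\right)^{L-1}\mathbb E\,\mu(g_1;\rho_0).$$

*For a pure product input, $\beta=\frac12(2/5)^L$.*

*Proof.* Let $h_\ell:=\mathbb E\,\mu(g_\ell;\rho_{\ell-1})$, averaging over the path and the weights. By (F3), $\operatorname{Var}f=h_L/15$.

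For any two qubits, $\mu(\{x,y\};\cdot)\ge\mu(\{x\};\cdot)+\mu(\{y\};\cdot)$. A single qubit sees only one copy of the preceding gate. If that copy acts on $g$, then (F3) gives $\mathbb E\,\mu(\{x\};\rho_{\ell-1})=\frac15\mathbb E\,\mu(g;\rho_{\ell-2})$. Hence $h_\ell\ge\frac25h_{\ell-1}$, which proves the variance bound.

Next, $\partial_{\ell,P}f$ is the output of layers $\ell,\dots,L$ on the Hermitian input

$$\sigma_P:=-\tfrac i2\sum_g[P_g,\rho_{\ell-1}],$$

where $P_g$ is $P$ acting on the pair $g$ of layer $\ell$. This input is independent of those layers. Its partial trace onto $g$ is $-\frac i2[P,(\rho_{\ell-1})_g]$, since the other commutators trace to zero. Each non-identity two-qubit Pauli matrix anticommutes with eight others, so $\sum_P\mu(g;\sigma_P)=8\mu(g;\rho_{\ell-1})$. Applying the variance bound to each $\sigma_P$ and summing,

$$\mathbb E|\nabla_\ell f|^2\ge\tfrac8{15}\left(\tfrac25\right)^{L-\ell}h_\ell\ge8\beta.$$

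Finally, a pure product input has $\mu(g;\rho_0)=3$ for every pair. ∎

### 3.2 The depth threshold on a ring

**Theorem 1.** *For the network of Sec. 2.1, every $L\ge1$ and every input state, the following hold.*

*(a) If $O$ is a single-qubit Pauli matrix, then*
$$\operatorname{Var}f\le\tfrac12\lambda^L+\tfrac12(4/7)^{n/2}.$$
*For a pure product input, also $\operatorname{Var}f\ge\frac12(2/5)^L$ and $\mathbb E|\nabla_\ell f|^2\ge4(2/5)^L$ for every $\ell$.*

*(b) If $\|O\|\le1$ and $O$ acts on $r$ consecutive qubits, then*
$$\operatorname{Var}f\le2^{r+2}\lambda^L+7^{r/2+1}(4/7)^{n/2}.$$

*(c) If $O$ projects onto a pure product state of all $n$ qubits, then*
$$\operatorname{Var}f\le\lambda^L+3(4/7)^{n/4}.$$

*(d) For every $O$ and $\ell$, $\ \mathbb E|\nabla_\ell f|^2\le4n^2\operatorname{Var}f$.*

*Proof.* (a) The pair of layer $L$ containing the readout is an $(L-1)$-interval of size 1. By (F3) and (3),
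$$\operatorname{Var}f\le\tfrac4{15}\lambda^{L-1}+\tfrac7{15}(4/7)^N,$$
and $4/(15\lambda)<1/2$. The lower bounds are Lemma 3.

(b) The support of $O$ lies in an $L$-interval $I$ of size at most $r/2+1$. Expand $O=\sum_Qo_QQ$, so that $\sum_Qo_Q^2\le1$. Cauchy–Schwarz gives $(f-o_{\mathbf 1})^2\le\mu(I;\rho_L)$. Now apply (3).

(c) Take an $L$-interval $I$ of size $j=\lfloor N/2\rfloor$. The projector $O$ is dominated by its factor on $I$, so
$$f^2\le\operatorname{Tr}\big((\rho_L)_I^2\big)=4^{-j}\big(1+\mu(I;\rho_L)\big).$$
By (3), $\mathbb Ef^2\le4^{-j}+\lambda^L+(4/7)^{N-j}$. The first term is at most $2(4/7)^{n/4}$ and the last is at most $(4/7)^{n/4}$.

(d) Replacing $U_\ell$ by $U_\ell e^{-i\varphi P/2}$ turns $f$ into a trigonometric polynomial $F(\varphi)$ of degree at most $N$. By Parseval's identity, the average of $F'^2$ over $\varphi$ is at most $N^2$ times the average of $(F-\mathbb Ef)^2$. Haar invariance then gives $\mathbb E(\partial_{\ell,P}f)^2\le N^2\operatorname{Var}f$. Sum over the 15 directions. ∎

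Thus, for a pure product input and a single-qubit Pauli readout, the variance and the mean squared gradient are at least $1/\mathrm{poly}(n)$ **if and only if $L=O(\log n)$**. Both are exponentially small in $n$ once $L=\Omega(n)$. By the triangle inequality, bound (b) also holds for averages of local terms, such as energy densities.

The upper bounds (a)–(c) cover two common variants. Fixed gates on the pairs of layer $\ell$ may be inserted before $U_\ell$, as in data re-uploading, since (F2) removes them. Sharing may also be partial, with any two gates of a layer either equal or independent, since independent ends give $1/25\le1/10$ in Lemma 1.

### 3.3 Variance of a QCNN

A QCNN on a ring of $n=2^k$ qubits has $k$ stages. Each stage applies two staggered layers. It then pools, by applying an independently drawn controlled gate to each pair of the second layer and discarding the control qubits. A Pauli matrix is measured on the last remaining qubit.

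**Theorem 2.** *Suppose each of the $2k$ layers has its own shared Haar gate. For every Hermitian input,*

$$\operatorname{Var}f\ge\tfrac13\,n^{-2\log_25}\max_g\mu(g;\rho_0),$$

*where $g$ ranges over the pairs of the first layer. For a pure product input,*

$$\operatorname{Var}f\ge\tfrac12n^{-2\log_2(5/2)}\ge\tfrac12n^{-2.65}.$$

*In every layer, $\mathbb E|\nabla_\ell f|^2$ is at least eight times these bounds.*

*Proof.* By Haar invariance, the pooling gate can be absorbed into the preceding gate, so Lemma 3 applies with $L=2\log_2n$. Every pair of the first layer is connected to the readout, so the path reaches it with probability at least $2^{-(L-1)}$. Hence $\beta\ge\frac13\,5^{-L}\max_g\mu(g;\rho_0)$. For a pure product input, $\beta=\frac12(2/5)^L$. ∎

Allowing Hermitian inputs covers losses that are linear combinations over a training set. The variance remains inverse-polynomial for pure product inputs if the two layers of each stage also share their gate (Appendix 7.1).

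## 4 Higher-dimensional lattices

Let the qubits form the lattice $\{1,\dots,m\}^D$, with $m\ge4$ even and $n=m^D$. A layer of type $(i,b)$ applies its shared Haar gate to all pairs $(x,x+e_i)$ with $x_i\equiv b\pmod 2$. The layers cycle through the types $(1,0),(1,1),\dots,(D,0),(D,1)$. With periodic boundaries the pairs wrap around. With open boundaries, the wrapping pairs are omitted.

**Theorem 3.** *There are constants $K,c>0$, depending only on $D$, such that the following hold.*

*(a) Take periodic boundaries and a single-qubit Pauli readout. Let the input qubits be independent, each either a Haar-random pure state or $\cos\frac\alpha2|0\rangle+\sin\frac\alpha2|1\rangle$ with $\alpha$ uniform on $[0,2\pi)$. If $s:=\min(L,m)\ge2$, then*

$$\tfrac12(2/5)^L\le\mathbb E_{\rho_0}\operatorname{Var}f\le K\exp(-cs/\log s).$$

*(b) Take open boundaries. If $L\ge Kn^5m^4$, then $\operatorname{Var}f\le2^{1-n}$ for every input state and every observable with $\|O\|\le1$.*

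Part (a) places the threshold for random inputs between $\log n$ and $\log n\log\log n$, up to constants. The proofs are in Appendices 7.2 and 7.3.

## 5 Related work

Nahum et al. (2018) and von Keyserlingk et al. (2018) showed that, for independent gates, operator edges and purities follow exact random walks. Napp (2022) used related walks to bound gradients. The interval variables and the one-gate probability $1/5$ come from this literature. The new step is Lemma 1, which recovers a closed recursion, as an inequality, when the gates are equal.

Pesah et al. (2021) proved a polynomial lower bound for QCNNs with independent gates, and studied shared gates numerically. Theorem 2 removes independence within layers. Chinzei et al. (2024) treat equivariant QCNNs built by circuit splitting, assuming that the constituent costs have no plateau.

Volkoff & Coles (2021) showed that sharing gives large gradients for global costs in separable circuits, and in very deep search circuits. Theorem 1(c) shows that, on an entangling ring, any such benefit for the fidelity cost ends at logarithmic depth. Other positive results use full permutation symmetry (Schatzki et al., 2024), initialisation in a small region (Mhiri et al., 2025), or sharing across time steps (Xing et al., 2026). Chan et al. (2022) study translation-invariant circuits through a different quantity, the spectral form factor.

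For classical convolutional networks, Garriga-Alonso et al. (2019) and Novak et al. (2019) compute output covariances by propagating, backwards from the readout, only those second moments that involve one location of the filter. Lemma 3 uses the same device. In the quantum case these moments do not form a closed system, so they give only a lower bound.

## 6 Conclusions and future work

Spatial weight sharing leaves the depth threshold for barren plateaus on a ring at $\Theta(\log n)$, and preserves the polynomially large gradients of QCNNs.

Three questions remain. We have not determined the exact decay rate in Eq. (1). In two or more dimensions, our nearly sharp bound averages over inputs, while our bound for every input needs open boundaries and polynomial depth. Lastly, Lemma 1 uses the Clifford invariance of the prior, so layers generated by a single Hamiltonian need a different argument.

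## 7 Appendix

### 7.1 QCNNs with one convolutional gate per stage

Suppose both layers of each stage use the same Haar gate. Let the pooling gates be drawn independently from a fixed law whose support contains the identity. Let $a$ be the qubit that is never discarded. We show that, for some $c>0$ independent of $n$,

$$\operatorname{Var}f\ge c^{\log_2n}\,\mu(\{a\};\rho_0).$$

The output of one stage on $a$ depends on at most four of its input qubits. For a Hermitian $\sigma$ on those qubits, let $q(\sigma)$ be the variance, over the weights of that stage, of the expectation of $O$ on $a$. This is a positive semidefinite quadratic form.

If $q(\sigma)=0$, then by continuity the expectation is constant on the support of the weights. Set the pooling gate to the identity. Let the convolutional gate act as $v\in\mathrm{SU}(2)$ on the leg that $a$ occupies in the second layer, and trivially on the other leg. In the first layer $a$ occupies the other leg, so the stage acts on $a$ as $v$. Thus $\operatorname{Tr}(v^\dagger Ov\,\sigma_a)$ is constant in $v$, which forces $\mu(\{a\};\sigma)=0$.

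The kernel of $q$ therefore lies in the kernel of $\mu(\{a\};\cdot)$. In finite dimension this implies $q\ge c\,\mu(\{a\};\cdot)$. There are finitely many local layouts, so one $c$ serves for all stages. Apply this inequality to each stage, conditionally on the earlier ones. Since $\mu(\{a\};\sigma)\ge\operatorname{Tr}(O\sigma_a)^2$, the bounds chain together and give the claim.

### 7.2 Proof of Theorem 3(a)

The lower bound is Lemma 3. For the upper bound, let $\langle\cdot,\cdot\rangle$ be the normalised Hilbert–Schmidt product, for which Pauli strings are orthonormal. Translate the readout to the origin.

**Return probabilities.** We first work on $\mathbb Z^D$. For a finitely supported Hermitian $X$, let $\nu_a(X)$ be the sum of $\langle Q,X\rangle^2$ over strings $Q$ supported in $\{x_1\le a\}$. A layer with no pair straddling the boundary of this half-space preserves $\nu_a$. For a layer $W$ that does straddle it,

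$$\mathbb E\,\nu_a(WXW^\dagger)\le\tfrac45\nu_{a-1}(X)+\tfrac15\nu_{a+1}(X).\tag{4}$$

Indeed, such a layer preserves $\nu_{a\pm1}$, so we may reduce to a Clifford gate as in Lemma 1. A string supported in $\{x_1\le a-1\}$ stays in the half-space. A string not supported in $\{x_1\le a+1\}$ is never mapped into it. Any other string is non-trivial on some straddling pair, and is mapped into it with probability at most $1/5$.

Let $G$ be a circuit of independent layers. Suppose $k$ of them are in direction 1, and their parities alternate except at one place at most. Apply (4) from the last layer to the first. Each application flips the parity of $a$, so at most two of the $k$ layers fail to straddle. We have $\nu_a(O)=\mathbf 1[a\ge0]\le2^a$, and each application multiplies the function $2^a$ by $4/5$. Hence

$$\mathbb E\langle O,GOG^\dagger\rangle^2\le\mathbb E\,\nu_0(GOG^\dagger)\le(4/5)^{k-2}.\tag{5}$$

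**Individual coefficients.** Return to the torus. Let $G$ be the last $t:=\min(L,m/2-1)$ layers, of which $r\ge2\lfloor t/(2D)\rfloor$ are in direction 1. Let $G'$ be an independent copy, and set $X=G^\dagger OG$ and $X'=G'^\dagger OG'$.

Their light cones do not wrap around, so $\langle X,X'\rangle$ has the same law as on $\mathbb Z^D$. Inverses of Haar gates are Haar, so (5) applies to $GG'^\dagger$ with $k=2r$. It gives $\mathbb E\langle X,X'\rangle^2\le(4/5)^{2r-2}$.

This expectation is the squared Frobenius norm of the second-moment matrix of $X$. That matrix therefore has operator norm at most $(4/5)^{r-1}$.

Let $H$ be the first $L-t$ layers, and expand $H^\dagger XH=\sum_Qc_QQ$. Then $c_Q=\langle HQH^\dagger,X\rangle$, where $HQH^\dagger$ is a unit vector independent of $X$. So $\mathbb Ec_Q^2\le(4/5)^{r-1}$ for every $Q$.

**Averaging over inputs.** We have $f=\sum_Qc_Q\operatorname{Tr}(Q\rho_0)$ and $\sum_Qc_Q^2=1$. Under the stated input laws, $\mathbb E[\operatorname{Tr}(Q\rho_0)\operatorname{Tr}(Q'\rho_0)]$ vanishes for $Q\ne Q'$, and is at most $2^{-|\operatorname{supp}Q|}$ for $Q=Q'$.

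The full light cone has at most $(2s+1)^D$ sites. It therefore supports at most $(4(2s+1)^D)^j$ strings of weight at most $j$. Splitting the sum at weight $j$,

$$\mathbb Ef^2\le2^{-j}+\big(4(2s+1)^D\big)^j(4/5)^{r-1}.$$

Since $r\ge s/(2D)-3$, taking $j=\lfloor c's/\log s\rfloor$ with $c'=c'(D)$ small enough completes the proof. ∎

### 7.3 Proof of Theorem 3(b)

We address individual qubits through the boundary, as in globally controlled computation (Lloyd, 1993), and then compare random walks by word length (Diaconis & Saloff-Coste, 1993). We ignore global phases, and implied constants depend only on $D$. We use three standard results:

- Every two-qubit gate is a product of 15 Pauli rotations, by the Cartan decomposition (Vatan & Williams, 2004).
- Every $n$-qubit Clifford gate is a product of $O(n^2)$ one- and two-qubit gates (Aaronson & Gottesman, 2004).
- The Clifford group is a unitary 2-design (Dankert et al., 2009).

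**Short words.** A *word* is a product of layers, of any types and with any gates.

The gate $v\otimes\mathbf 1$ in a layer of type $(i,1)$, followed by $\mathbf 1\otimes v^{-1}$ in a layer of type $(i,0)$, applies $v$ exactly on the face $x_i=1$. The group commutator of $v$ on a set $S$ with $v'$ on a set $S'$ applies $vv'v^{-1}v'^{-1}$ on $S\cap S'$. Every element of $\mathrm{SU}(2)$ is a commutator, so any gate on the corner qubit is a word of length $O(1)$.

At most $Dm$ layers of SWAP gates move any chosen qubit to the corner. By conjugation, every single-qubit gate is a word of length $O(m)$. Conjugating a single-qubit rotation by one Clifford layer gives any Pauli rotation on an adjacent edge. Hence every gate on an edge is a word of length $O(m)$.

A gate on two distant qubits needs $O(m)$ edge gates. So every $n$-qubit Clifford gate is a word of length at most $w=O(n^2m^2)$.

**Contraction.** Let $\pi(V)X:=V^{\otimes2}XV^{\dagger\otimes2}$ act on operators on two copies of the lattice, with the unnormalised Hilbert–Schmidt norm. Averaging $\pi$ over layers of the $i$th type gives an orthogonal projector $\Pi_i$. Averaging over the Clifford group gives the projector $\Pi$ onto operators fixed by all unitaries. Thus $\Pi\Pi_i=\Pi_i\Pi=\Pi$.

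Take a unit vector $X$ with $\Pi X=0$. Set $X_0=X$, $X_i=\Pi_iX_{i-1}$ and $\delta=1-\|X_{2D}\|^2$. By Pythagoras, $\sum_i\|X_i-X_{i-1}\|^2=\delta$, so $\|X-X_i\|\le\sqrt{2D\delta}$.

Since $X_i$ is fixed by layers of the $i$th type, any layer moves $X$ by at most $2\sqrt{2D\delta}$. Any Clifford gate therefore moves it by at most $2w\sqrt{2D\delta}$. Averaging over the Clifford group,

$$1=\|\Pi X-X\|\le2w\sqrt{2D\delta}.$$

So each cycle of $2D$ layers multiplies squared norms on $\ker\Pi$ by at most $1-1/(8Dw^2)$.

**The variance.** Replacing $O$ by its traceless part leaves $\operatorname{Var}f$ unchanged and keeps $\operatorname{Tr}O^2\le2^n$. For a Haar-random unitary on all $n$ qubits,

$$\mathbb Ef^2=\frac{\operatorname{Tr}(O^2)\,(\operatorname{Tr}\rho_0^2-2^{-n})}{4^n-1}\le2^{-n}.$$

The Hilbert–Schmidt norms of $O^{\otimes2}$ and $\rho_0^{\otimes2}$ are at most $2^n$ and $1$. The network's second moment therefore differs from the Haar value by at most

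$$2^n\Big(1-\frac1{8Dw^2}\Big)^{\lfloor L/(2D)\rfloor/2}.$$

This is at most $2^{-n}$ once $L\ge Kn^5m^4$. ∎
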